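# No Shortcuts in Transmission: How Much Bandwidth Reachability Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded attention prefix oracle (BAPO) model measures how much information must cross a language model's input: $a$ precomputed bits and $b$ attended tokens. Schnabel et al. showed that graph reachability on $m$ edges cannot be solved with $a=o(m^{1/c}\log m)$ and $b=o(m^{1-2/c})$ for any integer $c\ge3$, and asked how to close the gap to the trivial algorithms. We close it. For graphs with $n$ nodes and $m\ge n$ edges, the optimal prefix bandwidth is $\Theta((m-b)\log(n^2/m))$ whenever $m-b$ is at least a constant times $m/\log(n^2/m)$. On sparse graphs, $\Omega(m\log m)$ bits are therefore needed even if 99% of the edges can be attended to. We also show that depth, randomness, and short chains of thought do not help on sparse graphs. With $o(m\log m)$ bits and $o(m)$ attended tokens in total, the advantage over guessing is exponentially small, even when the graph consists of two disjoint paths.

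## 1 Introduction

Many reasoning tasks, such as following implications or tracking a variable through a program, amount to finding a path in a graph. Schnabel et al. [1] proposed that large language models (LLMs) fail at these tasks because they can move only a little information from early tokens to later ones. Their BAPO model splits the input into a prefix and a suffix, and allows two channels across the split: an $a$-bit summary and $b$ attended tokens.

Their Theorem 3 rules out $(o(m^{1/c}\log m),o(m^{1-2/c}))$-BAPOs for Reachability, for each integer $c\ge3$. The trivial algorithms send $O(m\log m)$ bits or attend to all $m$ edges, and closing this gap was left open. The theorem allows, for example, a BAPO with $a=b=\sqrt m$. Tomlinson et al. [2] later showed that chain of thought (CoT) needs $\Omega(m)$ steps for this problem when both bandwidths are constant.

**Theoretical contributions.** We first show that mixing the two trivial algorithms is optimal: attend to $b$ edges and send the rest. This holds up to a constant factor, for sparse and dense graphs, until $b$ is very close to $m$ (Theorem 1). We then let attention be randomized, fully adaptive, and guided by the summary. On sparse graphs, either $\Omega(m\log m)$ bits or $\Omega(m)$ attended tokens are still needed, even to beat guessing by a small margin (Theorem 2). As a result, the linear CoT bound of [2] extends from constant prefix bandwidth to the largest possible order, $m\log m$.

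**Implications.** In this model, a summary of a sparse graph gives no asymptotic saving in attention or reasoning length until it is, up to a constant factor, as long as the graph itself.

## 2 The communication model

Logarithms are base 2 and $[n]=\{1,\dots,n\}$. A Reachability instance lists $m$ edges, one per token, followed by two nodes $s$ and $t$ (Appendix A).

**Definition 1** ([1]). An *$(a,b)$-BAPO* consists of a prefix oracle $f$ with $a$ output bits, a binary attention function $g$, and a suffix oracle $h$. For an input split into a prefix $x_1\dots x_k$ and a nonempty suffix $y$, let
$$\mathbb G=\{(x_i,i): i\le k,\ g(y,k,x_i,i)=1\}.$$
A set $G\subseteq\mathbb G$ is *legal* if $|G|=\min\{b,|\mathbb G|\}$. The BAPO *solves* a problem if $h(f(x_1\dots x_k),G,y,k)$ is correct for every input, split, and legal $G$.

Let $a^*(n,m,b)$ be the least $a$ for which an $(a,b)$-BAPO solves Reachability with $n$ nodes and $m$ edges.

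**Adaptive BAPOs.** Real-valued attention scores, multiple layers, and CoT all let a model look repeatedly for the token it most wants to see. We capture them with one definition.

**Definition 2.** Fix a split $k$. A *retrieval* is an ordered list of distinct token–position pairs $(\sigma,i)$ with $i\le k$. Its answer is the first listed pair with $x_i=\sigma$, or $\bot$ if there is none. In an *$(a,R)$-adaptive BAPO*, the prefix oracle sends $a$ bits. The suffix oracle sees these bits and the suffix, makes at most $R$ retrievals, and outputs an answer. Each retrieval may depend on all earlier answers. Both oracles may use a shared random string independent of the input.

**Assumptions.** All components have unlimited computational power and may depend on $n$ and $m$. A single retrieval can depend on the whole prefix, since it reveals that all pairs listed before its answer are absent.

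## 3 BAPO theory

Table 1 compares our bounds with earlier ones. Full proofs are in Appendices B and C.

**Table 1.** Bounds for Reachability with $m=\Theta(n)$. Here $T$ is the number of CoT steps, $\epsilon\in(0,1)$ is any constant, and $C$ is an absolute constant.

| Model | Earlier bound | This paper |
|---|---|---|
| BAPO | $(o(m^{1/c}\log m),o(m^{1-2/c}))$ impossible [1] | $a^*=\Theta((m-b)\log m)$ for $b\le m-Cm/\log m$ (Thm. 1) |
| Score-BAPO | as above [1] | $(o(m\log m),(1-\epsilon)m)$ impossible (Thm. 3) |
| $d$ layers | as above, for constant $d$ [1] | $a=\Omega(m\log m)$ or $bd=\Omega(m)$ (Cor. 2) |
| CoT | $T=\Omega(m)$ for constant $a,b$ [2] | $a=\Omega(m\log m)$ or $bT=\Omega(m)$ (Cor. 2) |

### 3.1 The optimal bandwidth trade-off

**Theorem 1.** *Let $2\le n\le m<n^2$ and $L=\log(n^2/m)$. For every integer $b\ge0$ with $m-b\ge2^{14}m/L$,*
$$2^{-13}(m-b)L\ \le\ a^*(n,m,b)\ \le\ 3(m-b)L.$$
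*The lower bound holds even for simple acyclic graphs in which every $s$–$t$ path has seven edges.*

*Proof sketch.* The proof in [1] uses suffixes containing only $s$ and $t$, and plants tokens that mask attention for all of them at once. The number of suffixes is then limited by the room for masks. We put edges in the suffix, which gives exponentially many suffixes, and mask each one separately.

The prefix holds a table of edges. For each suffix, we find a large set of tables that attention cannot tell apart, drawn from a short list of candidate sets. Many suffixes must share one candidate. By the Sauer–Shelah lemma, these suffixes can switch a large set of edges on and off freely. Only then do we choose the last few prefix edges, wiring the switches so that the suffix can test any table entry. The summary must therefore identify the table. ∎

**Corollary 1.** *(a) Fix $\epsilon,\delta\in(0,1)$. No $(o(m\log m),(1-\epsilon)m)$-BAPO solves Reachability when $m\le n^{2-\delta}$.*

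*(b) There is $c>0$ such that $a^*(n,m,b)=\Theta(m\log(n^2/m))$ whenever $n$ is large, $n\le m\le n^2/5$, and $b\le cm$.*

Part (a) is optimal in both bandwidths when $m=\Theta(n)$. For $b$, even the leading constant is optimal.

### 3.2 BAPOs with adaptivity and chain of thought

The instances behind Theorem 1 have short paths, which several layers of attention could follow. For adaptive BAPOs we use a second construction.

**Theorem 2.** *There is $c>0$ with the following property. For every large $N$, there are a distribution on Reachability instances with $m=8N+2$ edges and $m+2$ nodes, and a split, on which every $(a,R)$-adaptive BAPO with*
$$a\le c\,m\log m\qquad\text{and}\qquad R\le c\,m$$
*succeeds with probability at most $\frac12+2^{-cm}$. Every graph in the support consists of two disjoint directed paths.*

*Proof sketch.* The prefix encodes a permutation $\pi$, and the suffix encodes $w,z\in\{0,1\}^N$. The answer is determined by $\sum_u w_uz_{\pi(u)}\bmod2$. This parity is almost uncorrelated with any function of the suffix, the summary, and $N/8$ fixed values of $\pi$.

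A run of the suffix oracle is determined by the few tokens it receives, together with the condition that no pair it skipped is present. That condition is a NOR, which a low-degree polynomial approximates with exponentially small error. So the output is close to a sum of functions that each read few values of $\pi$, and we bound each term separately. ∎

The construction has the same two-path shape as the graphs in the experiments of [1], though its node labels and edge order are distributed differently. Since the paths are disjoint, the theorem also holds for undirected connectivity of $s$ and $t$.

**Corollary 2.** *For $m$ and $c$ as in Theorem 2, suppose a $d$-layer score-BAPO with bandwidths $(a,b)$ solves Reachability within $T\ge1$ decoding steps. Then $a>c\,m\log m$ or $bdT>cm$. This holds for any CoT vocabulary.*

A $(1,1)$-BAPO-CoT with $m+3$ steps exists [2, Prop. 5.4]. For constant $b\ge1$, the optimal number of steps is thus $\Theta(m)$ throughout $1\le a\le c\,m\log m$.

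## 4 Related work

The closest results are those of Schnabel et al. [1] and Tomlinson et al. [2]. We take from [1] the pattern of masking attention and then forcing a collision of the prefix oracle. Amiri et al. [3] prove CoT lower bounds for reachability in a different model, hard-attention transformers.

Without attention, a BAPO is a one-way protocol, and Sun and Woodruff [4] proved a randomized $\Omega(n\log n)$ bound for connectivity in that setting. Communication bounds do not carry over once attention is allowed, since a $(1,1)$-BAPO solves Disjointness [1]. Adaptive BAPOs extend systematic data structures [5] and the query-with-sketch model [6], in which a probe reads one named position.

Several ingredients have precedents. In Theorem 1, letting the prefix and suffix jointly address a table resembles multiparty pointer jumping [7]. The switches play a role like that of induced matchings in streaming lower bounds [8]. In Theorem 2, encoding parity by two crossing paths is familiar from dynamic connectivity [9]. Our correlation bound is a second-moment discrepancy argument for a vector–matrix–vector product, a problem studied for data structures in [10]. Our use of polynomials parallels the result of Lin and Lin [11] that query algorithms making few wrong guesses have fast quantum simulations. The only external results used in the lower bounds are Facts 1 and 2 below, apart from elementary counting estimates.

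## 5 Discussion

**Adaptivity in dense graphs.** Theorem 1 cannot extend to adaptive BAPOs on dense graphs. At a split $k\le m$, the suffix oracle can maintain the nodes known to be reachable from $s$, close this set under suffix edges, and retrieve a prefix edge leaving it. This takes at most $n$ retrievals and no summary. Adaptivity thus lowers the attention requirement from order $m$ to at most $n$.

**Limitations.** Theorem 1 does not cover $b>m-2^{14}m/L$, and its constants are far from optimized. For score-BAPOs, our lower bound is smaller by a factor of order $(m-b)/m$. Both constructions place many edges in the suffix, so they do not settle the variant in which the suffix is only $s,t$. Finally, these are theorems about BAPOs, which have no known formal simulation relation to transformers [12]. We ran no experiments.

## 6 Conclusions

We determined the bandwidth that Reachability requires in the BAPO model, answering the question of Schnabel et al. The trivial trade-off is optimal. On sparse graphs, its two endpoints remain optimal in order under randomness, depth, and chain of thought.

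## Appendix A. Full problem definition

**Definition 3.** Let $\Sigma=([n]\times[n])\cup[n]$. An instance of Reachability is a list of $m$ edge tokens from $[n]\times[n]$, in any order, followed by two node tokens $s,t$. The answer is 1 exactly when the listed edges contain a directed path from $s$ to $t$.

Our upper bounds allow repeated edges. Our lower bounds use only lists of distinct edges.

## Appendix B. Proofs

Write $\binom{N}{\le d}=\sum_{i\le d}\binom Ni$. We use the standard estimates $\binom N{\le d}\le(eN/d)^d$ for real $0<d\le N$, and $\binom N{\le\beta N}\le2^{H_2(\beta)N}$ for $\beta\le1/2$, where $H_2$ is binary entropy.

### B.1 The optimal trade-off

A family $\mathcal Y$ of subsets of $E$ *shatters* $F\subseteq E$ if every subset of $F$ equals $Z\cap F$ for some $Z\in\mathcal Y$.

**Fact 1** (Sauer–Shelah [13, 14]). *If $\mathcal Y$ shatters no set of size greater than $d$, then $|\mathcal Y|\le\binom{|E|}{\le d}$.*

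A *box* is a product $A=A_1\times\dots\times A_N\subseteq[q]^N$. Think of $W\subseteq[N]\times[q]$ as the position–value pairs that attention selects. We say that $A$ *hides from* $W$ if at least one of the following holds:

1. At least $b$ coordinates $i$ have $A_i=\{j\}$ for some $j$ with $(i,j)\in W$.
2. Every $A_i$ is a singleton or contains no $j$ with $(i,j)\in W$.

In the first case attention is saturated by fixed tokens. In the second it sees only fixed tokens. The next lemma says that a short list of large boxes handles every $W$.

**Lemma 1.** *Let $q\ge2$, $b\ge0$, and $1\le N\le\lambda\le(N-b)\log q$. There is a family of at most $2^{6\lambda}$ boxes, each of size at least $2^\lambda$, such that for every $W$ some member hides from $W$.*

*Proof.* Given $W$, let $j_i$ be the least $j$ with $(i,j)\in W$, or $q+1$ if there is none. Let $\ell_i=\max\{1,j_i-1\}$. Then $j_i\le2\ell_i$.

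*Case 1: $\prod_i\ell_i\ge2^\lambda$.* While the product exceeds $2^{\lambda+1}$, decrease by one some $\ell_i$ that is at least 2. Each step at most halves the product, so we end with values $\ell_i'$ whose product lies in $[2^\lambda,2^{\lambda+1}]$. The box $\prod_i[\ell_i']$ satisfies condition 2.

*Case 2: $\prod_i\ell_i<2^\lambda\le q^{N-b}$.* Each coordinate with $j_i=q+1$ contributes a factor $q$, so there are fewer than $N-b$ of them. Take the first $b$ coordinates with $j_i\le q$ and set $A_i=\{j_i\}$ there. Set $A_i=[q]$ elsewhere. This box satisfies condition 1 and has size $q^{N-b}\ge2^\lambda$. It is determined by the vector $(j_i)$, whose product is at most $2^{N+\lambda}$.

It remains to count the boxes. The number of vectors of $N$ positive integers with product at most $P$ is at most
$$\sum_{j_1,\dots,j_N\ge1}\Big(\frac{P}{j_1\cdots j_N}\Big)^2=P^2\Big(\frac{\pi^2}6\Big)^N\le P^22^N.$$
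So the two cases produce at most $2^{2\lambda+2+N}+2^{2\lambda+3N}\le2^{2\lambda+3N+1}\le2^{6\lambda}$ boxes. ∎

**Proof of Theorem 1.** Put $r=m-b$. The hypothesis gives $L\ge2^{14}$.

*Upper bound.* Attend to the first $b$ positions. The prefix oracle sends the set of edges in the remaining prefix positions, and also $s$ if it lies in the prefix. The suffix oracle then knows the graph, $s$, and $t$. The cost is at most $r\log(en^2/r)+\log(n+1)+1$ bits. Since $m/r\le2^{-14}L$, we have $\log(en^2/r)\le2L$. Since $rL\ge2^{14}n$, the total is at most $3rL$.

*Parameters for the lower bound.* Let $(f,g,h)$ be an $(a,b)$-BAPO that solves the problem. Set
$$q=2^{\lfloor L/6\rfloor},\quad M=\Big\lfloor\frac r{16}\Big\rfloor,\quad \Delta=\Big\lceil\frac{mq}n\Big\rceil,\quad \kappa=\Big\lfloor\frac n{8\Delta}\Big\rfloor,\quad p=\Big\lfloor\frac n{q^2}\Big\rfloor,$$
$$N=m-2M-2\kappa-2p,\qquad \lambda=\frac{M\log q}{12}.$$
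We have $q\ge2^{2000}$, $q^6\le n^2/m\le n$, and $\log q\ge L/12$. Hence $r\log q\ge2^{10}m$, and in particular $r\ge2^{10}m/q$. It follows that
$$\frac{32m}q\le\frac r{32}\le M\le\frac m{16}.\tag{1}$$
Next, $q\le\Delta\le2mq/n\le2n/q^5$, so $n/(16\Delta)\le\kappa\le n/(8\Delta)$. With (1), this gives
$$Mq\le\frac{mq}{16}\le\kappa\Delta^2\le\frac{mq}4\le\frac{Mq^2}{128}.\tag{2}$$
Also $2\kappa+2p\le n/(4q)+2n/q^2\le m/q\le r/8$, and $2M\le r/8$. Therefore
$$N-b\ge\frac{3r}4,\qquad N\le m\le\frac{r\log q}{384}\le\lambda\le(N-b)\log q.\tag{3}$$
Finally, $p^2\ge n^2/(4q^4)\ge mq^2/4\ge Nq$.

*The instances.* Let $H$ be a disjoint union of $\kappa$ complete bipartite graphs, each with $\Delta$ nodes per side and all edges directed from left to right. Its edge set $E$ has size $\kappa\Delta^2$. Our nodes are:

- the nodes of $H$, and a mirror copy $\bar v$ of each node $v$ of $H$;
- sets $U=\{u_1,\dots,u_p\}$ and $V=\{v_1,\dots,v_p\}$;
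- $s$ and $t$.

There are $4\kappa\Delta+2p+2\le n$ of these. Any other nodes are isolated.

For each $M$-element set $Z\subseteq E$, the suffix $y_Z$ lists the edges $(v,v')\in Z$, then their reversed mirror copies $(\bar v',\bar v)$, and then $s,t$.

Fix an injection $\tau:[N]\times[q]\to U\times V$. For $x\in[q]^N$, the prefix $P_x$ lists the *table* $\tau(1,x_1),\dots,\tau(N,x_N)$. It then lists $2\kappa+2p$ *wiring edges*, which are the same for all $x$ and are chosen in Step 3. The split is $k=m-2M$, and there are $m$ edges in total.

*Step 1: many suffixes share a box.* For each $Z$, let
$$W_Z=\{(i,j)\in[N]\times[q]: g(y_Z,k,\tau(i,j),i)=1\}.$$
This set does not depend on the wiring. By (2), there are $\binom{|E|}M\ge(|E|/M)^M\ge q^M$ choices of $Z$. By (3), Lemma 1 applies. So there are a box $A$ with $|A|\ge2^\lambda$ and a family $\mathcal Y$ with
$$|\mathcal Y|\ge q^M2^{-6\lambda}=q^{M/2}$$
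such that $A$ hides from $W_Z$ for every $Z\in\mathcal Y$.

For any wiring and any $Z\in\mathcal Y$, a single attended set is legal for all inputs $P_xy_Z$ with $x\in A$. Under condition 1, take $b$ of the fixed attended table tokens. Under condition 2, the set $\mathbb G$ is itself the same for all $x\in A$.

*Step 2: finding switches.* By (2),
$$\binom{|E|}{\le M/4}\le\Big(\frac{4e|E|}M\Big)^{M/4}<(q^2)^{M/4}\le|\mathcal Y|.$$
By Fact 1, $\mathcal Y$ shatters a set $F\subseteq E$ with $|F|>M/4$.

In each component of $H$, choose a left node with the most outgoing edges in $F$, and call it the *center*. By (1), the number of edges of $F$ leaving centers is at least
$$\frac{|F|}\Delta\ge\frac{8m/q}{2mq/n}=\frac{4n}{q^2}\ge2p.$$
Choose $2p$ such edges $e_1,\dots,e_{2p}$, and let $w_i$ be the head of $e_i$.

*Step 3: wiring.* The wiring edges are

- $s\to v$ and $\bar v\to t$ for each of the $\kappa$ centers $v$;
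- $w_i\to u_i$ and $v_i\to\bar w_{p+i}$ for each $i\in[p]$.

Every edge of $P_xy_Z$ now goes from one layer to the next in the sequence
$$s,\ \ \text{left nodes},\ \ \text{right nodes},\ \ U,\ \ V,\ \ \text{mirror right nodes},\ \ \text{mirror left nodes},\ \ t.$$
The in-neighbors of $w_i$ lie on the left side of its own component. The only such node reachable from $s$ is the center, which is the tail of $e_i$. So $s$ reaches $u_i$ exactly when $e_i\in Z$. Symmetrically, $v_i$ reaches $t$ exactly when $e_{p+i}\in Z$.

*Step 4: no collision is possible.* Suppose that $x\ne x'$ lie in $A$ and $f(P_x)=f(P_{x'})$. Choose $i$ with $x_i\ne x_i'$, and write $\tau(i,x_i)=(u_\alpha,v_\beta)$. Since $\tau$ is injective, this edge is in $P_x$ but not in $P_{x'}$. By shattering, some $Z\in\mathcal Y$ satisfies
$$Z\cap\{e_1,\dots,e_{2p}\}=\{e_\alpha,e_{p+\beta}\}.$$
By Step 3, $P_xy_Z$ has an $s$–$t$ path and $P_{x'}y_Z$ has none. By Step 1, the suffix oracle can receive identical arguments on these two inputs. This is a contradiction.

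Thus $x\mapsto f(P_x)$ is injective on $A$, and
$$a\ge\log|A|\ge\lambda\ge\frac{r\log q}{384}\ge\frac{rL}{4608}\ge2^{-13}rL.\qquad∎$$

**Proof of Corollary 1.** (a) If $m\ge n$, then $L\ge\delta\log n\ge(\delta/2)\log m$, and Theorem 1 applies for large $m$ with $m-b\ge\epsilon m$. If $m<n$, use only $m$ of the nodes, so that $L=\log m$.

(b) Sending all prefix edges costs $m\log(en^2/m)+O(\log n)=O(mL)$ bits. If $L\ge2^{15}$, Theorem 1 gives the lower bound for all $b\le m/2$.

Otherwise let $n'=\lfloor n/2\rfloor$ and $m'=\lfloor 2^{-2^{15}}n'^2\rfloor$. For large $n$ we have $n'\le m'\le m$ and $m'=\Omega(m)$. For small $c$ we have $b\le m'/2$. Run the lower-bound proof on $n'$ nodes and $m'$ edges, adding to every suffix $m-m'$ fixed edges among the other nodes. There is room for them since $m\le n^2/5$. This gives $a=\Omega(m')=\Omega(mL)$. ∎

### B.2 Adaptive BAPOs

**The instances.** Choose a permutation $\pi$ of $[N]$ and vectors $w,z\in\{0,1\}^N$, uniformly and independently. The nodes are $s^\rho,t^\rho$ and $A_u^\rho,B_u^\rho,C_u^\rho,D_u^\rho$, for $u\in[N]$ and $\rho\in\{0,1\}$.

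The prefix consists of $N$ consecutive *blocks* of four tokens. Block $u$ lists
$$A_u^\rho\to B_{\pi(u)}^\rho\quad\text{and}\quad C_{\pi(u)}^\rho\to D_u^\rho\qquad(\rho=0,1).$$
So block $u$ depends only on $\pi(u)$.

The suffix $y$ depends only on $(w,z)$. It first lists $B_v^\rho\to C_v^{\rho\oplus z_v}$ for all $v$ and $\rho$. These edges complete a *gadget* for each $u$, which leads from entry $A_u^\rho$ to exit $D_u^{\rho\oplus z_{\pi(u)}}$.

Now arrange the following items in a line: the pair $s^0,s^1$; the gadgets with $w_u=1$; the pair $t^0,t^1$; and the gadgets with $w_u=0$. Each group of gadgets is in increasing order of $u$. In the two pairs, each node is both an entry and an exit. For each two consecutive items and each $\rho$, the suffix lists an edge from exit $\rho$ of the first to entry $\rho$ of the second. It ends with the query $s^0,t^0$.

The graph has $8N+4$ nodes and $4N+2N+2(N+1)=8N+2$ edges. It consists of two disjoint paths, starting at $s^0$ and $s^1$. The first contains $t^0$ exactly when
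$$\chi(\pi,y):=(-1)^{\sum_uw_uz_{\pi(u)}}=1.$$

**Lemma 2.** *Let $N$ be large. Let $f(\pi)$ be a summary of at most $\frac14N\log N$ bits, and fix $J\subseteq[N]$ with $|J|\le N/8$. Every function $\psi$ with values in $[-1,1]$ satisfies*
$$\big|\mathbb E\big[\chi(\pi,y)\,\psi(f(\pi),\pi|_J,y)\big]\big|\le2^{1-N/4}.$$

*Proof.* Let $\operatorname{cyc}$ count the cycles of a permutation, including fixed points. Averaging over $w$ first shows that
$$\mathbb E_y[\chi(\pi,y)\chi(\pi',y)]=\Pr_z\big[z_{\pi(u)}=z_{\pi'(u)}\text{ for all }u\big]=2^{\operatorname{cyc}(\pi'\pi^{-1})-N}.$$
Let $\Lambda$ be the number of permutations with at least $N/2$ cycles. The identity $\sum_\sigma N^{\operatorname{cyc}(\sigma)}=N(N+1)\cdots(2N-1)$ gives $\Lambda\le2^NN^{N/2}$.

Partition the permutations into classes $X$ according to $(f(\pi),\pi|_J)$. There are at most $N^{3N/8}$ classes. For fixed $y$, the function $\psi$ is constant on each class. By Cauchy–Schwarz,
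$$
\begin{aligned}
|\mathbb E[\chi\psi]|^2
&\le\sum_X\frac{|X|}{N!}\,\mathbb E_y\big(\mathbb E_{\pi\in X}\chi(\pi,y)\big)^2
=\sum_X\frac{|X|}{N!}\,\mathbb E_{\pi,\pi'\in X}2^{\operatorname{cyc}(\pi'\pi^{-1})-N}\\
&\le\sum_X\frac{|X|}{N!}\Big(2^{-N/2}+\frac\Lambda{|X|}\Big)
\le2^{-N/2}+(2e)^NN^{-N/8}.
\end{aligned}
$$
The last step uses $N!\ge(N/e)^N$. For large $N$, the right side is at most $2^{1-N/2}$. ∎

Let $\mathrm{NOR}(\xi)$ be 1 if $\xi=0^N$ and 0 otherwise. The following is the small-error quantum search bound of [15], converted to a polynomial as in [16].

**Fact 2.** *There is a constant $K$ such that, for all $N$ and $2^{-N}\le\eta\le1/3$, some real polynomial $P$ of degree at most $K\sqrt{N\log(1/\eta)}$ satisfies $0\le P(\xi)\le1$ and $|P(\xi)-\mathrm{NOR}(\xi)|\le\eta$ for all $\xi\in\{0,1\}^N$.*

**Lemma 3.** *Consider a deterministic $(a,R)$-adaptive BAPO on these instances, with output $o(\pi,y)\in\{\pm1\}$. Let $2^{-N}\le\eta\le1/3$ and $D=K\sqrt{N\log(1/\eta)}$. There are functions $\psi_{I,S}$ with values in $[-1,1]$, indexed by sets $I,S\subseteq[N]$, such that for all $\pi$ and $y$,*
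$$\Big|o(\pi,y)-\sum_{|I|\le R}\sum_{|S|\le D}\psi_{I,S}\big(f(\pi),\pi|_{I\cup S},y\big)\Big|\le\binom N{\le R}\eta.$$

*Proof.* If necessary, extend the suffix oracle to all sequences of answers by having it halt with output 1 on any sequence where it is undefined.

For $I\subseteq[N]$, the *$I$-run* is the run in which the suffix oracle receives $f(\pi)$ and $y$, but retrievals are answered as if only the blocks in $I$ were present. It depends only on $(f(\pi),\pi|_I,y)$. Call a pair *skipped* if, in this run, it precedes the answer in some list or belongs to a list answered by $\bot$. No skipped pair occurs in a block of $I$.

Let $o_I$ be the output of the $I$-run if the set of blocks from which it receives tokens is exactly $I$. Let $o_I=0$ otherwise. Let $\xi_{I,u}=1$ if block $u$ contains a pair skipped in the $I$-run, and $\xi_{I,u}=0$ otherwise. Then $\xi_{I,u}$ depends only on $(f(\pi),\pi|_{I\cup\{u\}},y)$. We claim that
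$$o=\sum_{|I|\le R}o_I\cdot\mathrm{NOR}(\xi_{I,1},\dots,\xi_{I,N}).\tag{4}$$

Let $I^*$ be the set of blocks from which the true run receives tokens, so $|I^*|\le R$. Each true answer is $\bot$ or lies in a block of $I^*$. By induction on the retrievals, the $I^*$-run equals the true run. None of its skipped pairs occurs in the prefix, so the term for $I^*$ equals $o$.

Conversely, suppose the term for $I$ is nonzero. Then no pair skipped in the $I$-run occurs in the prefix. By induction, the $I$-run equals the true run. Since $o_I\ne0$, we get $I=I^*$. This proves (4).

Replace each NOR in (4) by the polynomial $P$ of Fact 2. The sum changes by at most $\binom N{\le R}\eta$. On $\{0,1\}^N$ we have the Fourier expansion
$$P(\xi)=\sum_{|S|\le D}\hat P(S)(-1)^{\sum_{u\in S}\xi_u},$$
where $|\hat P(S)|\le1$ because $|P|\le1$. Take $\psi_{I,S}=o_I\,\hat P(S)\,(-1)^{\sum_{u\in S}\xi_{I,u}}$. ∎

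**Proof of Theorem 2.** Use the distribution above, split after the $4N$ prefix tokens. By averaging over the shared random string, we may assume the BAPO is deterministic. Write its output as $o=1$ for "reachable" and $o=-1$ otherwise. It succeeds with probability $(1+\mathbb E[\chi o])/2$.

Choose a constant $\beta\in(0,1/16]$ so small that $\gamma=K\sqrt{2H_2(\beta)}$ satisfies
$$\gamma\le\tfrac1{16}\qquad\text{and}\qquad H_2(\beta)+H_2(\gamma)\le\tfrac18.$$
For small $c$ and large $N$, the hypotheses give $a\le\frac14N\log N$ and $R\le\beta N$.

Apply Lemma 3 with $\eta=2^{-2H_2(\beta)N}$, so that $D=\gamma N$. Each set $I\cup S$ has at most $N/8$ elements, so Lemma 2 applies to every term. Hence
$$|\mathbb E[\chi o]|\le\binom N{\le\beta N}\binom N{\le\gamma N}2^{1-N/4}+\binom N{\le\beta N}\eta\le2^{1-N/8}+2^{-H_2(\beta)N}.$$
For small $c$ and large $N$, this is at most $2^{-cm}$. ∎

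## Appendix C. BAPO generalizations

We recall three variants from [1].

- In a *score-BAPO*, $g$ takes values in $[0,1]$. A legal attended set consists of at most $b$ tokens of positive score, with maximum total score.
- A *$d$-layer* BAPO applies $d$ attention functions in turn, each seeing the previous attended set.
- With *CoT*, the same BAPO is applied repeatedly to the input followed by its earlier outputs. Each application is one decoding step.

In each variant, the output must be correct for every split and all legal attended sets.

### C.1 Layers and chain of thought

**Proof of Corollary 2.** Keep the split of Theorem 2 fixed during all decoding steps. The prefix never changes, so one $a$-bit summary serves every step.

To simulate an attention layer, list all pairs $(\sigma,i)\in\Sigma\times[k]$ of positive score in decreasing order of score, breaking ties by a fixed rule. Retrieve from this list $b$ times, deleting each returned pair. The returned pairs form a legal attended set. Binary attention is the special case of scores 0 and 1.

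The suffix oracle can thus simulate all layers and all decoding steps with $bdT$ retrievals. This gives an $(a,bdT)$-adaptive BAPO that is always correct, and Theorem 2 applies. ∎

### C.2 Score-BAPOs at every density

**Theorem 3.** *Under the hypotheses of Theorem 1, every $(a,b)$-score-BAPO for Reachability has $a=\Omega((m-b)^2L/m)$. In particular, for fixed $\epsilon\in(0,1)$, $b\le(1-\epsilon)m$, and $L\ge2^{14}/\epsilon$, the optimal prefix bandwidth is $\Theta_\epsilon(mL)$.*

*Proof.* Only Step 1 in the proof of Theorem 1 changes. Let $q'=\lfloor2^{\lambda/m}\rfloor$. By (3), $2\le q'\le q$ and $\log q'\ge\lambda/(2m)$.

Given $Z$, order all token–position pairs by decreasing score under the suffix $y_Z$, with a fixed rule for ties. The *leader* of position $i\in[N]$ is the first pair among $(\tau(i,j),i)$ with $j\in[q']$. Fix the $b$ positions whose leaders come earliest to those leaders, and let all other positions range over $[q']$.

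For every table in this box, the $b$ fixed tokens precede all other table tokens in the order. So for any wiring, the first $b$ prefix tokens in the order are the same throughout the box. Those with positive score form a common legal attended set.

There are at most $(q'+1)^N\le(q')^{2N}\le2^{6\lambda}$ such boxes. Hence some box $A$ again serves a family $\mathcal Y$ of size at least $q^{M/2}$. Steps 2–4 are unchanged and give
$$a\ge\log|A|=(N-b)\log q'\ge\frac{3r}4\cdot\frac\lambda{2m}=\Omega\Big(\frac{r^2L}m\Big).$$
The upper bound of Theorem 1 also holds for score-BAPOs, which gives the last claim. ∎
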